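# The Number of Inner Iterations in the Inexact Dual Fast Gradient-Projection Method with an Averaged Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract** The inexact dual fast gradient-projection method of Li et al. solves separable, smooth and strongly convex problems with linear coupled constraints. It starts every inner loop at the running average of the primal iterates. This paper studies the method when each inner loop is stopped after $p$ steps, and shows that its behavior is not monotone in $p$. Let $\kappa$ be the largest condition number of the blocks. For $p=1$, the method converges on every instance with a saddle point, at the rate $\mathcal O(k^{-\min\{2,4/\kappa\}})$, and this exponent is exact for $\kappa\ge2$. For every $p\ge2$ and $\kappa>1$, it diverges exponentially on a quadratic program with six variables, equality coupling constraints and polyhedral cones as local sets. Over $K$ outer iterations, about $\sqrt\kappa\ln(\kappa K)$ inner steps restore the rate $\mathcal O(k^{-2})$. For $\kappa\ge4$ and large $K$, no number of steps between $2$ and $\sqrt\kappa\,(\ln K)/24$ guarantees it. For quadratic objectives without local constraints, every $p$ gives convergence, and $p\ge1.7\sqrt\kappa$ gives the rate $\mathcal O(k^{-2})$.

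**Keywords** Convex optimization · Dual decomposition · Inexact gradient method · Warm start · Divergence

**Mathematics Subject Classification** 90C25 · 90C46 · 65K05

## 1 Introduction

Convex problems with a separable objective and linear coupled constraints arise in network resource allocation [1] and model predictive control [2]. Dual decomposition splits them into independent inner subproblems. When the objective is strongly convex, a fast gradient update of the multiplier gives the rate $\mathcal O(k^{-2})$, provided that the subproblems are solved exactly.

Inexact inner solutions are usually analyzed through the inexact oracle of Devolder, Glineur and Nesterov [3], under which fast gradient methods accumulate errors. The analyses in [4–6] therefore require an inner accuracy of order $K^{-3}$ for $K$ outer iterations. With a fast inner solver and condition number $\kappa$, this costs about $3\sqrt\kappa\ln K$ steps per subproblem. These bounds treat the errors as arbitrary, so they do not tell whether the errors of the actual solver are harmful. Chen and Loris [7] and Bonettini, Prato and Rebegoldi [8] proved convergence of other nested methods with any fixed number of inner steps, with an ergodic rate $\mathcal O(1/k)$ in [8]. In both works the inner loop resumes from its previous iterate.

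Algorithm IDFGP of Li et al. [6] has a different warm start. Each inner loop begins at the *running average* of all earlier inner solutions. This choice is offered there as a way to save time, and it plays no role in the analysis. In this paper, we ask how many inner steps the method needs once this warm start is taken into account. For smooth, strongly convex blocks and $p$ inner steps, we obtain the following answers.

| Inner steps | Problems | Behavior |
|---|---|---|
| $p=1$ | all with a saddle point | rate $k^{-\min\{2,4/\kappa\}}$ |
| any fixed $p\ge2$ | a quadratic program, for each $\kappa>1$ | exponential divergence |
| $2\le p\le\sqrt\kappa(\ln K)/24$ | a quadratic program, for $\kappa\ge4$ and large $K$ | error amplified by $e^{\sqrt K/10}$ at iteration $K$ |
| $p\ge1+\sqrt\kappa\ln(180\kappa(K+1))$ | all with a saddle point | rate $k^{-2}$ for $k\le K$ |
| $p\ge1.7\sqrt\kappa$ | feasible quadratic programs without local constraints | rate $k^{-2}$ for all $k$ |

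Thus one inner step is always safe, and every other fixed number can fail. The logarithm in the inner complexity of [6] cannot be removed in general, although its leading coefficient can be divided by three. It can be removed for quadratic blocks without local constraints. These statements concern the nested method. Single-loop primal-dual methods with the rate $\mathcal O(k^{-2})$ are well known [9], and we claim no new oracle complexity for the problem class.

Our proofs use several earlier ideas. The convergence proof combines the usual energy of fast gradient methods [10] with a regularized gap function in the sense of Fukushima [11]. The divergence arises because two inner steps can produce an approximate dual gradient that is not a gradient field. Charles and Rush [12] studied this loss of conservatism in federated learning, where it likewise does not occur for one step or for quadratics. Ochoa, Abdelgalil and Poveda [13] showed that Nesterov's differential equation can be unstable under a non-conservative field. Here the field has to be generated by the inner solver of a convex program, and it also depends on the running average. For the initial phase of the divergent run we use the limit equation of Su, Boyd and Candès [14].

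## 2 Problem Statement and the Algorithm

In this section, we state the problem and the algorithm and collect some elementary facts. The Euclidean norm is $\|\cdot\|$, and $\mathrm P_X$ is the Euclidean projection onto $X$. For a positive definite matrix $H$, we write $\|x\|_H^2:=\langle x,Hx\rangle$. The letter $C$ denotes a positive constant that may change from line to line.

### 2.1 Problem Statement

Let $\Lambda:=\mathbb R^{m_1}_+\times\mathbb R^{m_2}$, with polar cone $\Lambda^\circ=\mathbb R^{m_1}_-\times\{0\}$. We consider
$$\min_x\ g(x):=\sum_{i=1}^Ng_i(x_i)\quad\text{s.t.}\quad Ax-b\in\Lambda^\circ,\quad x\in X:=\prod_{i=1}^NX_i,\tag{1}$$
where $Ax=\sum_iA_ix_i$ and $A\ne0$. Both inequality and equality constraints are allowed, as in [6, Remark 3.1]. The Lagrangian is $\mathcal L(x;\lambda):=g(x)+\langle\lambda,Ax-b\rangle$, and the constraint violation is $\operatorname{vio}(x):=\operatorname{dist}(Ax-b,\Lambda^\circ)$. The following assumption is in force throughout.

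**Assumption 1** Each $X_i\subset\mathbb R^{n_i}$ is nonempty, closed and convex. Each $g_i$ is $\sigma_i$-strongly convex on $\mathbb R^{n_i}$ and has an $L_i$-Lipschitz gradient. The function $\mathcal L$ has a saddle point $(x^*,\lambda^*)$ on $X\times\Lambda$.

We put $g^*:=g(x^*)$ and
$$\kappa_i:=\frac{L_i}{\sigma_i},\quad\kappa:=\max_i\kappa_i,\quad q:=1-\frac1{\sqrt\kappa},\quad\Sigma:=\operatorname{diag}(\sigma_iI),\quad L_d:=\sum_i\frac{\|A_i\|^2}{\sigma_i}.$$
For $x\in X$ and $\lambda\in\Lambda$, the saddle point satisfies
$$\langle\nabla g(x^*)+A^T\lambda^*,x-x^*\rangle\ge0,\qquad\langle\lambda,Ax^*-b\rangle\le0=\langle\lambda^*,Ax^*-b\rangle.\tag{2}$$
Let $x(\mu)$ minimize $\mathcal L(\cdot\,;\mu)$ over $X$, and let $d(\mu)$ be the minimum value. It is standard that $\nabla d(\mu)=Ax(\mu)-b$ is $L_d$-Lipschitz on the whole space, and that
$$\|Ax\|\le\sqrt{L_d}\,\|x\|_\Sigma,\qquad\|x(\mu)-x(\mu')\|_\Sigma\le\sqrt{L_d}\,\|\mu-\mu'\|.\tag{3}$$

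### 2.2 The Algorithm

Let $t_{-1}=0$, $t_k=\big(1+\sqrt{1+4t_{k-1}^2}\big)/2$ and $\theta_k=1/t_k$. Then
$$t_k^2-t_k=t_{k-1}^2,\qquad\frac{k+2}2\le t_k\le k+1,\qquad t_k-t_{k-1}=\frac12+\mathcal O(\theta_k),\tag{4}$$
and $t_k\le2t_{k-1}$ for $k\ge1$. The method of [6, Sect. 3.3], with $p$ inner steps, reads as follows.

> **Algorithm IDFGP($p$)**
>
> **Initialization:** Choose $\lambda^0=\nu^0\in\Lambda$ and $\bar x^{-1}$.
>
> **Iteration:** For $k\ge0$, put $z^k:=\bar x^{k-1}$ and do
>
> **Step 1** $\mu^k=(1-\theta_k)\lambda^k+\theta_k\nu^k$.
>
> **Step 2** For each $i$, set $x_i^0=y_i^0=z_i^k$ and $\beta_i=\frac{\sqrt{\kappa_i}-1}{\sqrt{\kappa_i}+1}$. For $j=0,\dots,p-1$, compute
> $$x_i^{j+1}=\mathrm P_{X_i}\big[y_i^j-L_i^{-1}(\nabla g_i(y_i^j)+A_i^T\mu^k)\big],\qquad y_i^{j+1}=x_i^{j+1}+\beta_i(x_i^{j+1}-x_i^j).$$
> Set $\tilde x_i^k=x_i^p$.
>
> **Step 3** $\lambda^{k+1}=\mathrm P_\Lambda\big[\mu^k+\frac1{2L_d}(A\tilde x^k-b)\big]$ and $\nu^{k+1}=\nu^k+t_k(\lambda^{k+1}-\mu^k)$.
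>
> **Step 4** $\bar x^k=(1-\theta_k)\bar x^{k-1}+\theta_k\tilde x^k$.

Since $\lambda^{k+1}=(1-\theta_k)\lambda^k+\theta_k\nu^{k+1}$, we have the convex combinations
$$\bar x^k=t_k^{-2}\sum_{l=0}^kt_l\tilde x^l,\qquad\lambda^{k+1}=t_k^{-2}\sum_{l=0}^kt_l\nu^{l+1}.\tag{5}$$
We measure the initial error by
$$R_H^2:=L_d\|\lambda^0-\lambda^*\|^2+\|\bar x^{-1}-x^*\|_H^2.$$

The first lemma records familiar properties of the outer loop; see [6,10].

**Lemma 2.1** *Let the points $\tilde x^k\in X$ be arbitrary. For $\lambda\in\Lambda$ and $\hat\lambda:=(1-\theta_k)\lambda^k+\theta_k\lambda$,*
$$\langle\hat\lambda-\lambda^{k+1},A\tilde x^k-b\rangle\le L_d\theta_k^2\big(\|\nu^k-\lambda\|^2-\|\nu^{k+1}-\lambda\|^2\big)-L_d\|\lambda^{k+1}-\mu^k\|^2.\tag{6}$$
*Moreover,*
$$\operatorname{vio}(\bar x^k)\le2L_dt_k^{-2}\|\nu^{k+1}-\lambda^0\|,\qquad g(\bar x^k)-g^*\ge-\|\lambda^*\|\operatorname{vio}(\bar x^k).\tag{7}$$

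*Proof* By the projection inequality, the left side of (6) is at most $2L_d\langle\hat\lambda-\lambda^{k+1},\lambda^{k+1}-\mu^k\rangle$. This equals the right side, because $\hat\lambda-\mu^k=\theta_k(\lambda-\nu^k)$ and $\hat\lambda-\lambda^{k+1}=\theta_k(\lambda-\nu^{k+1})$.

Next, $A\tilde x^l-b-2L_d(\lambda^{l+1}-\mu^l)\in\Lambda^\circ$. Multiplying by $t_l$ and summing gives the first part of (7). The second follows from $\mathcal L(\bar x^k;\lambda^*)\ge g^*$. □

The next lemma describes the inner loop on a quadratic. Let $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $r_j(\tau)$ and $e_j(\tau)$ be the solutions of
$$y_{j+1}=\tau\big((1+\beta)y_j-\beta y_{j-1}\big)\tag{8}$$
with $(r_{-1},r_0)=(0,1)$ and $(e_{-1},e_0)=(1,1)$. Put
$$S_j:=\sum_{l=0}^{j-1}r_l,\qquad\alpha_j(\kappa):=1-\Big(1+\frac j{\sqrt\kappa}\Big)\Big(1-\frac1{\sqrt\kappa}\Big)^j.$$
For $j\ge1$, the number $\alpha_j(\kappa)$ is positive and decreases in $\kappa$. Also, $\alpha_1(\kappa)=1/\kappa$.

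**Lemma 2.2** *Let $\tau=(1-1/\kappa)\cos^2\vartheta$ with $\vartheta\in[0,\pi/2]$, and let $j\ge1$. Then $(1-\tau)S_j=1-e_j$ and*
$$r_j=(q\cos\vartheta)^j\frac{\sin(j+1)\vartheta}{\sin\vartheta},\qquad e_j=(q\cos\vartheta)^j\Big(\cos j\vartheta+(1-q)\cos\vartheta\,\frac{\sin j\vartheta}{\sin\vartheta}\Big),\tag{9}$$
*with limits taken at $\vartheta=0$. In particular, $|r_j|\le j+1$, $|e_j|\le1-\alpha_j(\kappa)$ and $0<S_j\le\kappa$.*

*Proof* Both $(1-\tau)S_j$ and $1-e_j$ solve (8) with the constant $1-\tau$ added and with zero initial values. Since $(1+\beta)\tau=2q\cos^2\vartheta$ and $\beta\tau=q^2\cos^2\vartheta$, the characteristic roots of (8) are $q\cos\vartheta\,e^{\pm\mathrm i\vartheta}$. This gives (9). The bounds follow from $|\sin j\vartheta|\le j\sin\vartheta$ and $\sum_{l\ge0}(l+1)q^l=\kappa$. □

## 3 Convergence Analysis

### 3.1 One Gradient-Projection Step in a Fixed Metric

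We first study the method with Step 2 replaced by
$$\tilde x^k=\arg\min_{x\in X}\Big\{\langle\nabla g(z^k)+A^T\mu^k,x\rangle+\frac12\|x-z^k\|_H^2\Big\}.\tag{10}$$
Section 3.2 shows that Step 2 has this form in the cases of interest.

**Assumption 2** The matrix $H$ is symmetric and $H\succeq\Sigma$. There are $a\in(0,\frac12]$ and $\ell\ge1$ such that, for all $x,y$,
$$\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge a\|x-y\|_H^2,\qquad\|x-y-H^{-1}(\nabla g(x)-\nabla g(y))\|_H\le\ell\|x-y\|_H.$$

In the lemma and the proofs of this subsection we use the variable $H^{1/2}(x-x^*)$. Thus $H=I$, $x^*=0$ and, by (3), $\|A\|^2\le L_d$. Put $c:=\frac12-a$ and
$$\gamma_k(x):=\langle\nabla g(z^k),z^k-x\rangle-\frac12\|x-z^k\|^2-\langle\lambda^k,Ax-b\rangle.$$
The maximizer of $\gamma_k$ over $X$ is $\hat x^k:=\mathrm P_X[z^k-\nabla g(z^k)-A^T\lambda^k]$. For $\lambda\in\Lambda$, define the energy
$$\mathcal E_k(\lambda):=t_{k-1}^2\big[\gamma_k(\hat x^k)+\langle\lambda,Az^k-b\rangle+c\|z^k\|^2\big]+L_d\|\nu^k-\lambda\|^2.$$

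**Lemma 3.1** *Suppose that Assumption 2 holds and that $\tilde x^k$ is given by (10). Then, for $k\ge0$ and $\lambda\in\Lambda$,*
$$\mathcal E_{k+1}(\lambda)\le\mathcal E_k(\lambda)-\frac{t_{k-1}^2}2\|\tilde x^k-\hat x^k\|^2+ct_k\|\tilde x^k\|^2+\ell^2\|\tilde x^k-z^k\|^2,\tag{11}$$
$$\mathcal E_k(\lambda^*)\ge\frac{t_{k-1}^2}2\|\hat x^k\|^2+L_d\|\nu^k-\lambda^*\|^2.\tag{12}$$

*Proof* Write $\theta=\theta_k$, $h=\tilde x^k-z^k$, $y=\hat x^{k+1}-\tilde x^k$ and $\Delta=\nabla g(z^{k+1})-\nabla g(z^k)$. Then $z^{k+1}=z^k+\theta h$ and $\hat x^{k+1}-z^{k+1}=y+(1-\theta)h$. Expanding gives
$$\begin{aligned}\gamma_{k+1}(\hat x^{k+1})-(1-\theta)\gamma_k(\tilde x^k)={}&-\langle\nabla g(z^k)+A^T\mu^k+h,y\rangle\\&+\langle\theta h-\Delta-A^T(\lambda^{k+1}-\mu^k),y\rangle-\tfrac12\|y\|^2\\&+(1-\theta)\big(\tfrac\theta2\|h\|^2-\langle\Delta,h\rangle\big)\\&+\langle(1-\theta)\lambda^k-\lambda^{k+1},A\tilde x^k-b\rangle.\end{aligned}$$
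The first line on the right is nonpositive, by the optimality condition for (10). The second is at most
$$\tfrac12\|\theta h-\Delta-A^T(\lambda^{k+1}-\mu^k)\|^2\le\ell^2\theta^2\|h\|^2+L_d\|\lambda^{k+1}-\mu^k\|^2.$$
The third is at most
$$c\theta(1-\theta)\|h\|^2=c(1-\theta)\|z^k\|^2+c\theta\|\tilde x^k\|^2-c\|z^{k+1}\|^2.$$
Add $\langle\lambda,Az^{k+1}-b\rangle-(1-\theta)\langle\lambda,Az^k-b\rangle=\theta\langle\lambda,A\tilde x^k-b\rangle$ to both sides. The fourth line becomes the left side of (6), and the terms in $\|\lambda^{k+1}-\mu^k\|^2$ cancel. Strong concavity gives $\gamma_k(\tilde x^k)\le\gamma_k(\hat x^k)-\frac12\|\tilde x^k-\hat x^k\|^2$. Multiplying by $t_k^2$ and using (4), we obtain (11).

Inequality (12) is trivial for $k=0$. For $k\ge1$ we have $z^k\in X$, so (2) and Assumption 2 yield
$$\gamma_k(0)+\langle\lambda^*,Az^k-b\rangle\ge\langle\nabla g(z^k)+A^T\lambda^*,z^k\rangle-\tfrac12\|z^k\|^2\ge-c\|z^k\|^2.$$
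Together with $\gamma_k(\hat x^k)\ge\gamma_k(0)+\frac12\|\hat x^k\|^2$, this proves (12). □

The following theorem turns these inequalities into rates.

**Theorem 3.1** *Suppose that Assumption 2 holds and that $\tilde x^k$ is given by (10). There is a constant $C$, depending only on $\ell$, such that for all $k\ge0$,*
$$\begin{gathered}\|\bar x^k-x^*\|_H^2\le\frac{CR_H^2}{(k+1)^{4a}},\qquad\operatorname{vio}(\bar x^k)\le\frac{C\sqrt{L_d}\,R_H}{(k+1)^{1+2a}},\\|g(\bar x^k)-g^*|\le\frac{C(R_H^2+L_d\|\lambda^0\|^2)}{(k+1)^{4a}}.\end{gathered}\tag{13}$$

*Proof* Let $N_k$ be the maximum of $R_H^2$ and the numbers $t_{l-1}^{-4c}\mathcal E_l(\lambda^*)$, $1\le l\le k$. We first bound the iterates in terms of $N_k$.

By (12), $\sqrt{L_d}\|\nu^l-\lambda^*\|\le t_k^{2c}\sqrt{N_k}$ for $l\le k$. By (5), the same bound holds with $\lambda^k$ in place of $\nu^l$. For $k\ge1$, nonexpansiveness of the projection and (12) give
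$$\|\tilde x^k-\hat x^k\|\le\sqrt{L_d}\,\theta_k\|\nu^k-\lambda^k\|\le2t_k^{-2a}\sqrt{N_k},\qquad\|\hat x^k\|\le t_{k-1}^{-2a}\sqrt{2N_k}.$$
Since $0=\mathrm P_X[-\nabla g(0)-A^T\lambda^*]$, we also have $\|\tilde x^0\|\le(\ell+1)R_H$. Averaging as in (5), with $\sum_{l\le k}t_l^{1-2a}\le2t_k^{2-2a}$, we find for all $k\ge0$ that
$$\|\tilde x^k\|+\|z^k\|+\|z^{k+1}\|\le Ct_k^{-2a}\sqrt{N_k}.\tag{14}$$
In particular, (11) gives $N_1\le CR_H^2$.

Now let $k\ge1$. Since $ct_k\le t_{k-1}$, Young's inequality gives
$$ct_k\big(\|\tilde x^k\|^2-\|\hat x^k\|^2\big)\le\frac{t_{k-1}^2}2\|\tilde x^k-\hat x^k\|^2+\frac12\big(\|\tilde x^k\|+\|\hat x^k\|\big)^2.$$
Put $u=t_k/t_{k-1}^2\le4\theta_k$. From (11), (12) and (14),
$$\mathcal E_{k+1}(\lambda^*)\le(1+2cu)\mathcal E_k(\lambda^*)+Ct_k^{-4a}N_k.$$
We have $1+2cu\le(1+u)^{2c}(1+u^2)$, $1+u=t_k^2/t_{k-1}^2$ and $t_k^{-4a}=\theta_k^2t_k^{4c}$. Hence $N_{k+1}\le(1+C\theta_k^2)N_k$. As $\sum_k\theta_k^2<\infty$, it follows that $N_k\le CR_H^2$ for all $k$.

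The distance bound now follows from (14). The violation bound and the lower bound on $g(\bar x^k)-g^*$ follow from (7), since $1+2a\ge4a$.

For the upper bound, sum (11) with $\lambda=0$:
$$\mathcal E_{k+1}(0)\le L_d\|\lambda^0\|^2+CR_H^2\sum_{l=0}^k\big(ct_l^{1-4a}+t_l^{-4a}\big).$$
If $c>0$, concavity of $v\mapsto v^{2c}$ gives $2ct_l^{1-4a}\le t_l^{4c}-t_{l-1}^{4c}$. Also $t_l^{-4a}\le\theta_l^2t_k^{4c}$. The sum is therefore at most $Ct_k^{4c}$. Finally, (2) and convexity give
$$t_k^{-2}\mathcal E_{k+1}(0)\ge\gamma_{k+1}(0)\ge g(\bar x^k)-g^*-\tfrac12\|\bar x^k\|^2.$$
The distance bound completes the proof. □

### 3.2 A Fixed Number of Inner Iterations

We now apply Theorem 3.1 to the unmodified algorithm.

**Corollary 3.1** *Suppose that either*

*(a) $p=1$, or*

*(b) $p\ge1$ is arbitrary, every $g_i$ is quadratic and every $X_i=\mathbb R^{n_i}$.*

*Then Algorithm IDFGP($p$) satisfies (13) with $a=\min\{\frac12,\alpha_p(\kappa)\}$, an absolute constant $C$, and a matrix $H$ such that $\Sigma\preceq H\preceq a^{-1}\operatorname{diag}(L_iI)$. In case (a), $H=\operatorname{diag}(L_iI)$ and $4a=\min\{2,4/\kappa\}$. In case (b), $4a=2$ whenever $p\ge1.7\sqrt\kappa$.*

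*Proof* In case (a), Step 2 is (10) with $H=\operatorname{diag}(L_iI)$, and Assumption 2 holds with $\ell=1$.

In case (b), let $Q_i$ be the Hessian of $g_i$ and put $T_i=I-Q_i/L_i$. We use Lemma 2.2 with $\kappa_i$ in place of $\kappa$. The inner loop multiplies $z_i^k-x_i(\mu^k)$ by $e_p(T_i)$, so
$$\tilde x_i^k=z_i^k-L_i^{-1}S_p(T_i)\big(\nabla g_i(z_i^k)+A_i^T\mu^k\big).$$
This is (10) with the blocks $H_i=L_iS_p(T_i)^{-1}\succeq\sigma_iI$. The matrices $H_i$ and $Q_i$ commute, and $I-H_i^{-1}Q_i=e_p(T_i)$ has norm at most $1-\alpha_p(\kappa)$. Thus $Q_i\succeq aH_i$, and Assumption 2 holds with $\ell=1$.

Finally, $1-\alpha_p(\kappa)\le(1+p/\sqrt\kappa)e^{-p/\sqrt\kappa}$, and $2.7e^{-1.7}<\frac12$. □

The next result shows that the exponent is exact whenever $\alpha_p(\kappa)\le\frac12$.

**Proposition 3.1** *Let $\kappa>1$, $p\ge1$ and $\alpha=\alpha_p(\kappa)$. There are a quadratic instance without local constraints and a starting point for which*
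$$g(\bar x^k)-g^*=\frac12\|\bar x^k-x^*\|_\Sigma^2\ge\frac{(1-\alpha)^2}{2\kappa(k+1)^{4\alpha}}.$$
*Hence, in either case of Corollary 3.1, the objective error is $\mathcal O(k^{-2})$ on all instances with condition number $\kappa$ if and only if $\alpha_p(\kappa)\ge\frac12$.*

*Proof* Take one block with $g(u,v)=u^2/(2\kappa)+v^2/2$ and the coupled constraint $v=0$. Start from $\lambda^0=0$ and $\bar x^{-1}=(1,0)$. The multiplier and $v$ stay zero, and (9) with $\vartheta=0$ gives $\tilde u^k=(1-\alpha)\bar u^{k-1}$. By Bernoulli's inequality and (4),
$$\bar u^k=\prod_{l=0}^k(1-\alpha\theta_l)\ge(1-\alpha)\prod_{l=1}^k(1-\theta_l)^\alpha=(1-\alpha)t_k^{-2\alpha}.\qquad□$$

*Remark 3.1* The loss of rate for $p=1$ and $\kappa>2$ disappears if the single inner step has length $1/\sigma_i$ instead of $1/L_i$. Indeed, Theorem 3.1 then applies with $H=\Sigma$, $a=\frac12$ and $\ell=1+\kappa$. This gives the rate $\mathcal O(k^{-2})$ on every instance, but the constant from our proof grows rapidly with $\kappa$.

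### 3.3 A Logarithmic Number of Inner Iterations

For general problems, the warm start reduces the leading term of the inner complexity in [6] from $3\sqrt\kappa\ln K$ to $\sqrt\kappa\ln K$. It also removes the need for bounded sets.

We use the following known property of Step 2 [15, proof of Theorem 10.42]. Let $F$ be the objective of the $i$th subproblem and $x^\circ$ its minimizer over $X_i$. Then
$$\Phi_j:=F(x_i^j)-F(x^\circ)+\frac{\sigma_i}2\big\|\sqrt{\kappa_i}\,x_i^j-(\sqrt{\kappa_i}-1)x_i^{j-1}-x^\circ\big\|^2$$
satisfies $\Phi_{j+1}\le(1-\kappa_i^{-1/2})\Phi_j$ for $j\ge1$.

**Theorem 3.2** *Let $p\ge1+\sqrt\kappa\ln(180\kappa(K+1))$. Then Algorithm IDFGP($p$) satisfies (13) for $0\le k\le K$, with $H=\Sigma$, $a=\frac12$ and an absolute constant $C$.*

*Proof* The first inner step is a plain gradient-projection step. Hence $F(x_i^1)-F(x^\circ)\le\frac{L_i}2\|z_i^k-x^\circ\|^2$ and $\|x_i^1-x^\circ\|\le\|z_i^k-x^\circ\|$, so that $\Phi_1\le\frac52L_i\|z_i^k-x^\circ\|^2$. Summing over the blocks gives
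$$\delta_k:=\mathcal L(\tilde x^k;\mu^k)-d(\mu^k)\le\tfrac52\kappa q^{p-1}\|z^k-x(\mu^k)\|_\Sigma^2.\tag{15}$$
Smoothness of $d$, (3), Young's inequality and $\frac12\|\tilde x^k-x(\mu^k)\|_\Sigma^2\le\delta_k$ give the usual inexact oracle inequality [3]
$$d(\lambda^{k+1})\ge\mathcal L(\tilde x^k;\lambda^{k+1})-L_d\|\lambda^{k+1}-\mu^k\|^2-2\delta_k.$$
With $\hat\lambda$ as in Lemma 2.1, convexity gives
$$\mathcal L(\tilde x^k;\hat\lambda)\ge(1-\theta_k)d(\lambda^k)+\mathcal L(z^{k+1};\lambda)-(1-\theta_k)\mathcal L(z^k;\lambda).$$
Put $\mathcal F_k(\lambda):=t_{k-1}^2[\mathcal L(z^k;\lambda)-d(\lambda^k)]+L_d\|\nu^k-\lambda\|^2$. The last two inequalities and (6) yield
$$\mathcal F_{k+1}(\lambda)\le\mathcal F_k(\lambda)+2t_k^2\delta_k.\tag{16}$$

Let $N_k$ now be the maximum of $R_\Sigma^2$ and the numbers $\mathcal F_l(\lambda^*)$, $l\le k$. For $k\ge1$, strong convexity and (2) give
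$$\tfrac12\|z^k-x^*\|_\Sigma^2+\tfrac12\|x^*-x(\lambda^k)\|_\Sigma^2\le\mathcal L(z^k;\lambda^*)-d(\lambda^k)\le N_k/t_{k-1}^2.\tag{17}$$
By (3) and (5),
$$\|x(\lambda^k)-x(\mu^k)\|_\Sigma\le\sqrt{L_d}\,\theta_k\|\nu^k-\lambda^k\|\le2\theta_k\sqrt{N_k}.$$
Thus $\|z^k-x(\mu^k)\|_\Sigma\le6\theta_k\sqrt{N_k}$. By (3), this also holds for $k=0$.

Now (15) gives $2t_k^2\delta_k\le180\kappa q^{p-1}N_k\le N_k/(K+1)$. By (16), $N_{K+1}\le3R_\Sigma^2$ and $\sum_{k\le K}2t_k^2\delta_k\le3R_\Sigma^2$. The estimates follow from (17), (7) and
$$t_k^2(g(\bar x^k)-g^*)\le\mathcal F_{k+1}(0)\le L_d\|\lambda^0\|^2+3R_\Sigma^2.\qquad□$$

## 4 Divergence with Two or More Inner Iterations

We identify $\mathbb R^2$ with $\mathbb C$. We first show that a slight rotation of the dual gradient makes the outer loop unstable, even in the presence of errors that depend on a running average. We then construct a quadratic program on which Step 2 produces such a rotation.

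### 4.1 Instability of the Outer Loop

**Lemma 4.1** *There is an absolute constant $c_0\in(0,\frac18]$ with the following property. Let $M\ge1$ and $0<\omega\le c_0M^{-4}$. Suppose that complex sequences satisfy $\lambda^0=\nu^0=1$, $\zeta^0=0$ and*
$$\begin{aligned}\mu^k&=(1-\theta_k)\lambda^k+\theta_k\nu^k,&\lambda^{k+1}&=\mu^k+\omega^2G^k,\\\nu^{k+1}&=\nu^k+\omega^2t_kG^k,&\zeta^{k+1}&=(1-\theta_k)\zeta^k+\theta_k\xi^k,\end{aligned}\tag{18}$$
*where*
$$|G^k+(1-2\mathrm i\omega)\mu^k|\le M\omega(|\zeta^k|+\omega|\mu^k|),\qquad|\xi^k-G^k|\le M\omega(|\zeta^k|+|\mu^k|).\tag{19}$$
*Then $\max\{|\lambda^{k-1}|,|\lambda^k|\}\ge e^{\omega^2k/6}$ for all $k\ge\omega^{-3}$.*

*Proof* Put $T_k:=2\omega t_k$. We shall fix a large absolute number $T\ge1$ and then take $c_0$ small in terms of $T$. Let $k_0=\lceil T/\omega\rceil$. In this proof, the constants $C$ are absolute and do not depend on $T$.

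*Step 1: the initial phase.* Let $V_k=\max_{l\le k}|\nu^l|$. By (5), $|\lambda^k|,|\mu^k|\le V_k$. Since $M\omega\le\frac18$, induction with (19) gives $|\zeta^k|\le4V_k$ and $|G^k|\le3V_k$. Hence $V_{k+1}\le(1+3\omega^2t_k)V_k$.

On the range $\omega k\le T+1$, the sequences are therefore bounded in terms of $T$. The increments $\nu^{k+1}-\nu^k$ are $\mathcal O_T(\omega)$. By (5), so are $\lambda^{k+1}-\lambda^k=\theta_k(\nu^{k+1}-\lambda^k)$ and $\mu^k-\lambda^k$. As $c_0\to0$, both $G^k+\lambda^k$ and $T_k-\omega k$ tend to zero uniformly on this range.

Interpolate $(\lambda^k,\nu^k)$ linearly at the times $t=\omega k$. By the Arzelà–Ascoli theorem, these functions form a precompact family. Every limit $(y,v)$ as $c_0\to0$ satisfies
$$v(t)=1-\frac12\int_0^ts\,y(s)\,ds,\qquad t^2y(t)=2\int_0^ts\,v(s)\,ds.$$
By Gronwall's inequality, this system has only one continuous solution. It is $y(t)=2J_1(t)/t$, $v(t)=J_0(t)$, where $J_0$ and $J_1$ are Bessel functions; compare [14]. The convergence is thus uniform over all admissible sequences. Moreover,
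$$\frac{\lambda^{k_0}-\lambda^{k_0-1}}\omega=\frac{\nu^{k_0}-\lambda^{k_0-1}}{\omega t_{k_0-1}}\to\frac{2(v(T)-y(T))}T=y'(T).$$
The classical Bessel asymptotics give $|y(t)|\le C(1+t)^{-3/2}$ and $|v(t)|\le C$. For $U(t):=t^{3/2}y(t)$, they also give $U(t)^2+U'(t)^2\to8/\pi$ as $t\to\infty$.

*Step 2: separation of the two modes.* Put $\rho=1-\omega^2+2\mathrm i\omega^3$ and $\Delta^k=G^k+(1-2\mathrm i\omega)\mu^k$. For $k\ge1$,
$$\lambda^{k+1}=\rho\big((1+b_k)\lambda^k-b_k\lambda^{k-1}\big)+\omega^2\Delta^k,\qquad b_k=\frac{t_{k-1}-1}{t_k}=1-\frac3{2t_k}+\mathcal O(k^{-2}).$$
By (4),
$$(1+b_k)(t_{k+1}/t_k)^{3/2}=2+\mathcal O(k^{-2}),\qquad b_k(t_{k+1}/t_{k-1})^{3/2}=1+\mathcal O(k^{-2}).$$
Hence $u^k:=T_k^{3/2}\lambda^k$ satisfies
$$u^{k+1}=\rho(2u^k-u^{k-1})+f^k,\qquad|f^k|\le Ck^{-2}(|u^k|+|u^{k-1}|)+C\omega^2T_k^{3/2}|\Delta^k|.\tag{20}$$
The roots of $r^2-2\rho r+\rho$ are
$$\rho_+=1+\mathrm i\omega+\mathcal O(\omega^3),\qquad\rho_-=1-\mathrm i\omega-2\omega^2+\mathcal O(\omega^3).$$
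For small $c_0$, we thus have $|\rho_+|\ge1+0.4\omega^2$ and $|\rho_-|\le1$. Define $P_k=(u^k-\rho_-u^{k-1})/\omega$ and $Q_k=(u^k-\rho_+u^{k-1})/\omega$. Then
$$P_{k+1}=\rho_+P_k+f^k/\omega,\qquad Q_{k+1}=\rho_-Q_k+f^k/\omega.\tag{21}$$
By Step 1, $P_{k_0}$ and $Q_{k_0}$ tend to $U'(T)\pm\mathrm iU(T)$. Since $\sqrt{8/\pi}=1.59\ldots$, both moduli lie in $[1.5,1.7]$ when $T$ is large and $c_0$ is small.

*Step 3: the size of the perturbation.* For $k\ge k_0$, let $N_k=\max_{k_0\le l\le k}\max\{|P_l|,|Q_l|\}$. We claim that
$$|\mu^l|\le CN_k(1+T_l)^{-3/2},\qquad|\nu^l|\le CN_k\qquad(0\le l\le k).\tag{22}$$
For $l\le k_0$, this follows from Step 1 when $c_0$ is small. For $l\ge k_0$, the definitions of $P_l$ and $Q_l$ give
$$|u^{l-1}|+|u^l|+|u^l-u^{l-1}|/\omega\le CN_k.$$
Since $1/l\le\omega$, we get $|\lambda^{l-1}|+|\lambda^l|+|\lambda^l-\lambda^{l-1}|/\omega\le CN_kT_l^{-3/2}$. Now (22) follows from $\mu^l=\lambda^l+b_l(\lambda^l-\lambda^{l-1})$ and $\nu^l=\lambda^{l-1}+t_{l-1}(\lambda^l-\lambda^{l-1})$.

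The average $\zeta^l$ is smaller than these oscillations. Indeed, (18) gives
$$\omega^2t_{l-1}^2\zeta^l=\nu^l-1+\omega^2\sum_{j<l}t_j(\xi^j-G^j).$$
Let $Z=\max_{l\le k}(1+T_l)^{3/2}|\zeta^l|$. Using (19), (22) and $\omega^2\sum_{j<l}t_j(1+T_j)^{-3/2}\le T_l^{1/2}$, we obtain
$$|\zeta^l|\le CN_kT_l^{-2}+CM\omega(N_k+Z)T_l^{-3/2}\qquad\text{if }T_l\ge1.\tag{23}$$
If $T_l<1$, then $|\zeta^l|\le4V_l\le CN_k$. Thus $Z\le CN_k+CM\omega Z$, and so $Z\le CN_k$ for small $c_0$. Substituting (22) and (23) into (19) and (20) gives
$$\frac{|f^k|}\omega\le CN_k\Big(\frac1{\omega k^2}+\omega^2MT_k^{-1/2}+M^2\omega^3\Big).$$
Young's inequality gives $CMT_k^{-1/2}\le\frac1{200}+C'M^4T_k^{-2}$. Also $T_k\ge\omega k$ and $M^4\omega\le c_0$. For small $c_0$, we conclude that
$$\frac{|f^k|}\omega\le N_k\Big(\frac{\omega^2}{100}+\epsilon_k\Big),\qquad\epsilon_k:=\frac{C_1}{\omega k^2},\tag{24}$$
where $C_1$ is absolute. We now fix $T$ so large that, in addition, $\sum_{k\ge k_0}\epsilon_k\le2C_1/T\le0.01$.

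*Step 4: growth.* Suppose that $N_k\le2|P_k|$. By (21) and (24),
$$|P_{k+1}|\ge(1+\omega^2/4)(1-3\epsilon_k)|P_k|,\qquad|Q_{k+1}|\le(1+\omega^2/100+\epsilon_k)N_k.$$
Therefore
$$\frac{N_{k+1}}{|P_{k+1}|}\le\max\Big\{1,\ \frac{1+\epsilon_k}{1-3\epsilon_k}\cdot\frac{N_k}{|P_k|}\Big\}.$$
The ratio is below $1.2$ at $k_0$, and the product of all the factors $(1+\epsilon_k)/(1-3\epsilon_k)$ is below $1.1$. By induction, $N_k\le2|P_k|$ for all $k\ge k_0$. Since $\omega^2k_0\to0$ as $c_0\to0$, it follows that
$$|P_k|\ge1.4(1+\omega^2/4)^{k-k_0}\ge e^{\omega^2k/5}.$$
Hence $\max\{|\lambda^{k-1}|,|\lambda^k|\}\ge\frac\omega2T_k^{-3/2}e^{\omega^2k/5}$. For $k\ge\omega^{-3}$ we have $\omega\ge k^{-1/3}$ and $\omega^2k\ge k^{1/3}$. For small $c_0$, such $k$ exceed $k_0$, and the prefactor is at least $e^{-\omega^2k/30}$. □

### 4.2 A Quadratic Program on Which the Method Diverges

**Theorem 4.1** *For every $\kappa>1$ there is $c_\kappa>0$ with the following property. Let $p\ge2$ and $\omega=c_\kappa p^{-8}q^{4p}$. There is an instance of (1) satisfying Assumption 1, with condition number $\kappa$, two blocks, six variables, three equality constraints, quadratic functions $g_i$ and polyhedral cones $X_i$, on which Algorithm IDFGP($p$), started from $\lambda^0=0$ and $\bar x^{-1}=0$, satisfies $R_\Sigma>0$ and*
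$$\|\bar x^k-x^*\|_\Sigma\ge R_\Sigma\,e^{\omega^2k/10}\qquad\text{for all }k\ge\omega^{-3}.$$

*Proof* We construct an instance with $\lambda^*=0$ and a nonzero $\lambda^0$. Adding $\langle\lambda^0,Ax\rangle$ to its objective translates all multipliers by $-\lambda^0$ and leaves the primal iterates unchanged. This gives the stated initialization.

*Step 1: a zero of the inner polynomial.* The bracket in the formula (9) for $e_p$ is positive at $\vartheta=\pi/(2p)$ and equals $-1$ at $\vartheta=\pi/p$. Choose a zero $\vartheta$ between these points. Put $s=\cos^2\vartheta$ and $\tau=(1-1/\kappa)s$, and evaluate all polynomials at this $\tau$. Then
$$e_p=0,\qquad S_p=\frac1{1-\tau},\qquad r_0,\dots,r_{p-1}>0.$$
We claim that
$$\frac14\le s\le1-p^{-2},\qquad r_{p-1}\ge q^p/8.\tag{25}$$
For $p=2$, the equation for $\vartheta$ gives $s=1/(4-2q)$. For $p\ge3$, we have $\vartheta<\pi/3$. Also $\sin\vartheta\ge\sin(\pi/(2p))\ge1/p$. This proves the bounds on $s$.

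Let $W=\sin p\vartheta/\sin\vartheta$. The equation for $\vartheta$ gives $1=W^2\big((1-q)^2\cos^2\vartheta+\sin^2\vartheta\big)$, so $W\ge1$. Concavity of $\ln\cos$ on $[0,\pi/3]$ gives $\cos^p\vartheta\ge2^{-3p\vartheta/\pi}\ge\frac18$. Now (9) gives the bound on $r_{p-1}$.

*Step 2: a norm with a prescribed proximal map.* Fix a smooth function $\chi$ with $\chi(1)=1$ and compact support in $\big(\frac12,1+\frac14(1-1/\kappa)\big)$. On $\mathbb C^2=\mathbb R^4$, define
$$\phi(v)=\operatorname{Im}(v_1\overline{v_2})\,\chi(|v_2|/|v_1|),$$
with $\phi(v)=0$ if $v_1=0$. This function is smooth away from the origin, and $\phi(\mu v)=|\mu|^2\phi(v)$ for $\mu\in\mathbb C$. Its gradient $\nabla\phi=(\partial_1\phi,\partial_2\phi)\in\mathbb C^2$ is therefore Lipschitz, with a constant $L_\phi$ depending only on $\kappa$. It satisfies
$$\nabla\phi(\mu v)=\mu\nabla\phi(v),\qquad\nabla\phi(1,1)=(\mathrm i,-\mathrm i).$$

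Let $C_\kappa$ be a sufficiently large constant depending only on $\kappa$, and set
$$B=s+\frac s{1-\tau},\qquad M=C_\kappa p^2q^{-p},\qquad\omega=c_0M^{-4},\qquad\eta=\frac{2B\omega}{r_{p-1}}.$$
Thus $c_\kappa=c_0C_\kappa^{-4}$ and $\frac12\le B\le1+\kappa$. By (25),
$$\eta L_\phi p^2\le16(1+\kappa)L_\phi C_\kappa^{-1}M\omega\le\frac18.\tag{26}$$
Hence $\Psi(v):=\frac s2\|v\|^2+\eta\phi(v)$ is strongly convex and has a $\frac{1+s}2$-Lipschitz gradient. Let $\Psi^*$ be its conjugate. The function $\Psi^*-\frac12\|\cdot\|^2$ is finite, even, homogeneous of degree two and $\frac{1-s}{1+s}$-strongly convex. It therefore equals $\frac12\psi_0^2$ for a norm $\psi_0$, and $\psi_0(w)\ge\|w\|/(2p)$.

For a norm $\psi$, let $\Pi_\psi(v)$ minimize $\frac12\|w-v\|^2+\frac12\psi(w)^2$ over $w$. By construction, $\Pi_{\psi_0}=\nabla\Psi$.

*Step 3: the instance.* Let $\psi\ge\psi_0$ be a norm, to be fixed in Step 4. The first block is $x_1=(w,h)\in\mathbb C^2\times\mathbb R$, with
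$$g_1(w,h)=\frac12|w_1|^2+\frac1{2\kappa}|w_2|^2+\frac12h^2,\qquad X_1=\{(w,h):h\ge\psi(w)\}.$$
The second block has $g_2(x_2)=\frac12x_2^2$ and $X_2=\mathbb R$. The coupled constraints are
$$w_1+w_2=0,\qquad\varrho x_2=0.$$
Here $\varrho>0$ is chosen so that $L_d=2\kappa+\varrho^2=B/(2\omega^2)$. The saddle point is $x^*=0$, $\lambda^*=0$.

We start from $\bar x^{-1}=0$, with multiplier $1\in\mathbb C$ for the first constraint and $0$ for the second. Then $x_2$ and the second multiplier remain zero, and we omit them.

*Step 4: the output of the inner loop.* Let $\mu\in\mathbb C$ be the current multiplier, and let $z$ be the $w_2$-component of the warm start. Since $L_1=1$, every gradient step sets $h$ to zero. The projection of $(v,0)$ onto $X_1$ is $\big(\Pi_\psi(v),\psi(\Pi_\psi(v))\big)$. The inner loop is therefore
$$w^{j+1}=\Pi_\psi(v^j),\qquad v^j=\Big(-\mu,\ (1-1/\kappa)\big((1+\beta)w_2^j-\beta w_2^{j-1}\big)-\mu\Big),$$
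with $w_2^{-1}=w_2^0=z$.

Take first $\psi=\psi_0$, so that $w^{j+1}=sv^j+\eta\nabla\phi(v^j)$. Variation of constants in (8) gives
$$sv_2^j=e_{j+1}z-sS_{j+1}\mu+\eta\sum_{l<j}r_{j-l}\,\partial_2\phi(v^l).\tag{27}$$

Suppose that $z=0$. Then $v^0=-\mu(1,1)$ and $\partial_2\phi(v^0)=\mathrm i\mu$. We show by induction that $\nabla\phi(v^j)=0$ for $1\le j\le p-1$. If this holds for the earlier indices, then (27) gives $sv_2^j=-(sS_{j+1}-\mathrm i\eta r_j)\mu$. Hence
$$|v_2^j|\ge(1+r_1)|\mu|\ge\big(1+\tfrac14(1-1/\kappa)\big)|v_1^j|,$$
and the choice of $\chi$ gives $\nabla\phi(v^j)=0$. Since $p\ge2$, the output is
$$w_1^p=-s\mu,\qquad w_2^p=-\Big(\frac s{1-\tau}-2\mathrm iB\omega\Big)\mu.$$
The first step perturbs the two coordinates by opposite amounts. The later steps erase the perturbation of $w_1$ and retain part of that of $w_2$. This is the source of the rotation.

For general $z$, let $D$ be the largest change in $v^0,\dots,v^{p-1}$ relative to the case $z=0$. By (25)–(27) and Lemma 2.2, $D/4\le|z|+D/8$, so $D\le8|z|$. Because $e_p=0$, the two output coordinates change in total by at most $\eta L_\phi(1+p^2)D\le16\eta L_\phi p^2|z|$.

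We now replace $\psi_0$ by a polyhedral norm $\psi$ with $\psi_0^2\le\psi^2\le(1+\varepsilon^2)\psi_0^2$. Strong convexity of the problem defining $\Pi_\psi$ gives
$$\|\Pi_\psi(v)-\Pi_{\psi_0}(v)\|^2\le\varepsilon^2\psi_0(\Pi_{\psi_0}(v))^2\le\varepsilon^2\|v\|^2.$$
Both maps are nonexpansive and fix the origin. After $p$ steps, the outputs thus differ by at most $C(p)\varepsilon(|\mu|+|z|)$. For sufficiently small $\varepsilon$, we obtain for all $\mu$ and $z$ that
$$|w_1^p+s\mu|+\Big|w_2^p+\Big(\frac s{1-\tau}-2\mathrm iB\omega\Big)\mu\Big|\le16\eta L_\phi p^2|z|+\omega^2(|\mu|+|z|).\tag{28}$$

*Step 5: the outer loop.* Write $(\tilde w^k,\tilde h^k)$ and $(\bar w^k,\bar h^k)$ for the first blocks of $\tilde x^k$ and $\bar x^k$. Put
$$G^k=\frac{\tilde w_1^k+\tilde w_2^k}B,\qquad\xi^k=\frac{1-\tau}s\,\tilde w_2^k,\qquad\zeta^k=\frac{1-\tau}s\,\bar w_2^{k-1}.$$
The choice of $L_d$ gives (18). Since $\frac12\le B\le1+\kappa$ and $1/\kappa\le(1-\tau)/s\le4$, inequalities (26) and (28) give (19) when $C_\kappa$ is large. Thus Lemma 4.1 applies.

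Finally, $\tilde h^l\ge\|\tilde w^l\|/(2p)\ge|G^l|/(6p)$. By (5) and (18), for $k\ge\omega^{-3}$,
$$\bar h^k\ge\frac1{6pt_k^2}\sum_{l\le k}t_l|G^l|\ge\frac{\max_{l\le k}|\nu^l-1|}{6p\omega^2t_k^2}\ge\frac{e^{\omega^2k/6}-1}{6p\omega^2t_k^2}.$$
We have $R_\Sigma=\sqrt{L_d}\le\sqrt\kappa/\omega$, $\|\bar x^k\|_\Sigma\ge\bar h^k/\sqrt\kappa$ and $6p\kappa\omega\le1$. Therefore
$$\frac{\|\bar x^k-x^*\|_\Sigma}{R_\Sigma}\ge\frac{e^{\omega^2k/6}-1}{(k+1)^2}\ge e^{\omega^2k/10}.$$
The last inequality holds for large $C_\kappa$, because $\omega^2k\ge k^{1/3}$ and $k\ge\omega^{-3}$. □

### 4.3 Necessity of the Logarithm

The explicit growth rate gives a lower bound on the number of inner steps. Over a finite number of outer iterations, neither equality constraints nor unbounded sets are needed.

**Corollary 4.1** *Let $\kappa>1$, let $K$ be sufficiently large in terms of $\kappa$, and let*
$$2\le p\le\frac{\ln K}{17\ln(1/q)}.$$
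*Then there are a quadratic instance with condition number $\kappa$ and a starting point for which Algorithm IDFGP($p$) satisfies*
$$\|\bar x^K-x^*\|_\Sigma\ge e^{\sqrt K/10}R_\Sigma>0.$$
*The instance may be chosen with only inequality constraints and with polytopes $X_i$. For $\kappa\ge4$, the stated range contains every $p$ with $2\le p\le\sqrt\kappa(\ln K)/24$.*

*Proof* For large $K$, we have $\omega\ge c_\kappa p^{-8}K^{-4/17}\ge K^{-1/4}$. Hence $K\ge\omega^{-3}$ and $\omega^2K\ge\sqrt K$, and Theorem 4.1 gives the estimate.

Now take the instance in Step 3 of its proof. Replace $Ax=0$ by $Ax\le0$, subtract $\langle\lambda^\sharp,Ax\rangle$ from the objective, and add $\lambda^\sharp$ to the initial multiplier. If all entries of $\lambda^\sharp$ are large enough, the dual projection is inactive through iteration $K$. Also intersect each $X_i$ with a box containing the origin and all inner iterates up to that iteration. The new saddle point is $(0,\lambda^\sharp)$, while $R_\Sigma$ and $\bar x^0,\dots,\bar x^K$ are unchanged.

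For $\kappa\ge4$, we have $\ln(1/q)\le2\ln2/\sqrt\kappa$, and $34\ln2<24$. □

*Remark 4.1* (i) By Corollary 3.1 and Theorem 4.1, for each $\kappa>1$ the averages of IDFGP($p$) converge on all instances with that condition number if and only if $p=1$.

(ii) For $\kappa\ge4$ and $K$ large in terms of $\kappa$, Theorem 3.2, Proposition 3.1 and Corollary 4.1 show that the least $p$ guaranteeing the estimates of Theorem 3.2 has order $\sqrt\kappa\ln K$.

(iii) These results do not conflict with the complexity bound in [6], where the number of inner steps grows with the target accuracy.

## 5 Conclusions

We have analyzed the inexact dual fast gradient-projection method together with its averaged warm start, for smooth and strongly convex blocks. One inner step always gives convergence, with an exponent that is exact for $\kappa\ge2$. Any larger fixed number of steps can rotate the dual gradient and cause exponential divergence on a quadratic program. For $\kappa\ge4$ and long runs, the number of inner steps needed to guarantee the accelerated rate has order $\sqrt\kappa\ln K$. For quadratic objectives without local constraints, $1.7\sqrt\kappa$ steps suffice.

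The local set in our counterexample is a polyhedral cone that may have many facets. We have not decided whether divergence can occur when all local sets are boxes, nor found the best coefficient of $\sqrt\kappa\ln K$.
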